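# The Number of Convex Subproblems Needed to Improve on McCormick Envelopes, with Application to Nonlinear Hydro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many convex subproblems must be solved to minimize a nonconvex quadratic cost to a given accuracy, when the remaining convex costs and constraints are arbitrary and are accessed through a convex solver. For $n$ separate bilinear terms of equal weight, we determine the exact exponential growth rate, which is a rate-distortion function. For every bilinear cost with box bounds, we determine the number of subproblems up to universal constant factors in the count and in the accuracy, and give a non-adaptive algorithm that attains it. For every quadratic cost with linear dynamics and symmetric bounds, the same holds with a logarithmic loss in accuracy. The lower bounds cover adaptive randomized methods, and they also bound the number of binary variables in any mixed-integer convex relaxation. For explicitly given linear constraints, we show that improving on the McCormick error bound by any fixed fraction is NP-hard. Finally, we consider a cascade of $N$ identical, lossy pumped-storage reservoirs with filling time $\tau$, horizon $T\ge\tau$, and prices in a fixed positive range. Reducing the McCormick bound to a sufficiently small fraction $D\ge 8/\tau$ of its value takes $\exp\Theta(NT/(\tau D))$ subproblems.

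## I. Introduction

Long-term energy storage is usually scheduled with convex models, since these can be solved over long horizons by linear programming or dual dynamic programming (DDP) [2]. Hydro reservoirs do not fit this description exactly, because their power output contains the product of a flow and a head. A common remedy is to replace each product by its McCormick envelope [3]. When this is too inaccurate, the envelopes are refined using binary variables [4], or the cuts are strengthened [5].

Flamm, Eichler, Warrington, and Lygeros [1] proposed keeping the exact model on an initial part of the horizon and relaxing the remainder. They bounded the resulting error by a sum of McCormick errors, and observed that this bound is conservative. They also compared their method numerically with the multi-cell method of [4] in terms of computation time and optimality. This raises the question of what the best possible trade-off between effort and guaranteed error is, and which method attains it.

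Parts of this question have been studied. The gap between the McCormick relaxation and the convex hull is analyzed in [6]. Compact mixed-integer relaxations of individual terms are given in [7], and a midpoint argument in [8] bounds the number of integer variables from below. Gridding the negative eigenspace of a quadratic form gives an approximation scheme [9], and eigenvalue information is used for relaxation and branching in [10]. Oracle lower bounds for norm maximization appear in [11], and hardness of approximation for quadratic programming in [12]. To our knowledge, these results do not give matching upper and lower bounds for a given cost function at a given accuracy.

Here we provide such bounds, measuring effort by the number of convex solves. Theorem 1 shows that the error bound of [1] is the threshold of polynomial-time approximation under general linear constraints. Theorem 2 gives the exact exponential cost of going below it, for separate terms of equal weight. The main result, Theorem 3, gives a formula for the cost of an arbitrary quadratic function under symmetric linear bounds. For bilinear costs on a box, it implies that whatever error an adaptive method guarantees with $S$ solves, a fixed list of $32(S+1)$ convex problems guarantees up to a universal factor.

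All of these guarantees concern a single open-loop problem. The lower bounds on solves take the worst case over the convex part of the problem. They do not exclude faster methods that exploit the explicit structure of a particular model.

Section II defines the problem and gives two basic lemmas. Section III treats separate terms, and Section IV general quadratic costs. Section V applies the analysis to hydro scheduling, and Section VI concludes.

## II. Problem Formulation and Convex Solves

### A. General Problem Formulation

We consider the problem

$$\min_{z\in W}\ G(z)+F(z),\qquad G(z)=z^\top Qz+\text{affine terms}. \tag{1}$$

The vector $z\in\mathbb R^d$ collects the decisions over the horizon. The compact convex set $W$ contains the bounds that are used to construct relaxations. It may be a box, or the set of trajectories of a linear system with bounded states and inputs.

The function $F$ is closed and convex, and is finite somewhere on $W$. It represents all other convex costs and constraints, including any convex value function for a later stage.

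A method knows $G$ and $W$, and learns about $F$ through *convex solves*. In a solve, it submits a closed convex function $h$, which may take the value $+\infty$. It receives either a report of infeasibility or a minimizer of $h+F$ over $W$. In the latter case it also receives the value of $F$ there and, if one exists, a subgradient. A Benders cut is the special case in which $h$ is the indicator of a point.

Let $S(\epsilon)$ be the least number of solves with which some method returns an $\epsilon$-optimal point of (1) with probability at least $1/2$. The method may be adaptive and randomized, and may perform unlimited other computation. It must succeed for every $F$ and every valid choice of answers by the solver.

We write $|z|_P^2=z^\top Pz$ and $\ln^+ u=\ln\max(u,1)$.

### B. Upper Bounds from Relaxations

Closed convex functions $h_1,\dots,h_M$ form an *$\epsilon$-relaxation* if

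$$G-\epsilon\le\min_k h_k\le G\quad\text{on }W.$$

**Lemma 1.** *If there is an $\epsilon$-relaxation with $M$ pieces, then $S(\epsilon)\le M$. Such a relaxation exists if $P\succeq0$, $Q+P\succeq0$, and $W$ is covered by $M$ sets $\{z:|z-\zeta_k|_P^2\le\epsilon\}$.*

*Proof.* Minimize each $h_k+F$, and let $z$ attain the smallest of the $M$ optimal values. This value is at most the optimum of (1), and at least $G(z)+F(z)-\epsilon$. For the second statement, take $h_k(z)=G(z)+|z-\zeta_k|_P^2-\epsilon$. ∎

A mixed-integer convex relaxation of $G$ on $W$ with $b$ binary variables and error $\epsilon$ gives an $\epsilon$-relaxation with $2^b$ pieces. Hence $b\ge\log_2S(\epsilon)$, however many continuous variables and constraints are used.

### C. Lower Bounds from a Hidden Point

The next lemma hides a single good point, as in the oracle bounds of [11].

**Lemma 2.** *Let $W'\subseteq W$ be closed and convex, and let $P\succeq0$ be nonzero. Suppose that, for some affine function $l$,*

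$$\big|G(z)+|z|_P^2-l(z)\big|\le\omega\quad\text{on }W'.$$

*Let $\Delta>\epsilon+2\omega$. Suppose that a random point $z^*\in W'$ satisfies $\Pr(|z^*-\zeta|_P^2<\Delta)\le\beta$ for all $\zeta\in W'$. Then $S(\epsilon)+1\ge1/(2\beta)$.*

*Proof.* Let $F_0(z)=|z|_P^2-l(z)$. Its tangent at $\zeta$ is $l_\zeta(z)=F_0(z)-|z-\zeta|_P^2$. Define

$$F_*(z)=\sup\{l_\zeta(z):\ \zeta\in\mathbb R^d,\ |z^*-\zeta|_P^2\ge\Delta\},$$

and set both $F_0$ and $F_*$ to $+\infty$ outside $W'$. Call $\zeta\in W'$ *far* if $|z^*-\zeta|_P^2\ge\Delta$.

At far points $F_*=F_0$, so $G+F_*\ge-\omega$. At $z^*$ we have $G+F_*\le\omega-\Delta$. Thus no far point is $\epsilon$-optimal for $F_*$.

Run the method on $F_0$, returning gradients as subgradients. If a solve returns $\zeta$, then $\zeta$ also minimizes $h+l_\zeta$ over $W'$, because the quadratic is differentiable. If $\zeta$ is far, then $F_*\ge l_\zeta$ with equality at $\zeta$, so the same answer is valid for $F_*$. Reports of infeasibility depend only on $W'$.

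Let the solver for $F_*$ give these answers whenever they are valid. The method then fails on $F_*$ unless one of the $S$ answers, or the output, of the run on $F_0$ is a point of $W'$ that is not far. These $S+1$ points are independent of $z^*$, so the success probability is at most $(S+1)\beta$. ∎

## III. Cost of Improving on the McCormick Bound

### A. Threshold for Polynomial Time

Let $g$ be continuous on a rational box, and let $\delta$ be the largest gap between $g$ and its convex envelope. Relaxing $n$ copies of $g$ gives an error of at most $n\delta$. For a product of two variables, $\delta$ is one quarter of the product of their ranges, which is the bound used in [1].

**Theorem 1.** *Fix $g$ with $\delta>0$, and fix $0<\rho<1$. It is NP-hard to minimize $\sum_{j=1}^n g(z_j)$ to within $(1-\rho)n\delta$, subject to explicitly given linear constraints on the $z_j$ and on auxiliary variables.*

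*Proof.* We use two-prover games, following the approach of [12]. By [16], [17], for each $\gamma>0$ there is a $K$ for which the following problem is NP-hard. A left-regular bipartite graph is given, with a map $\pi_{vu}:[K]\to[K]$ on each edge. A labeling of the vertices satisfies the edge if $\pi_{vu}$ takes the label of $v$ to that of $u$. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can.

Choose rational points $b_1,\dots,b_p$ in the box, repetitions allowed, whose mean $\bar b$ satisfies

$$g(\bar b)-\frac1p\sum_i g(b_i)>(1-\rho/2)\delta.$$

Introduce a probability vector $q_v$ on $[K]$ for each vertex, and require that $\pi_{vu}$ map the distribution $q_v$ to $q_u$. For each left vertex $v$ and each $\sigma:[K]\to[p]$, introduce a term $g(z_{v,\sigma})$ with

$$z_{v,\sigma}=\sum_{i\in[K]}q_v(i)\,b_{\sigma(i)}.$$

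Let $\Gamma$ be the average of $|q_v|^2$ over left vertices. The average of $|z_{v,\sigma}-\bar b|^2$ equals $\Gamma$ times the variance of the $b_i$. By continuity, we can therefore choose $\gamma$ so that $\Gamma\le\gamma$ forces the average cost to be at least $g(\bar b)-\rho\delta/2$.

A satisfying labeling gives a feasible point with average cost $\frac1p\sum_i g(b_i)$. In that case, every $(1-\rho)n\delta$-optimal point has $\Gamma>\gamma$.

Conversely, take any feasible point and draw labels independently from the $q_v$. Edge $vu$ is satisfied with probability $|q_u|^2\ge|q_v|^2$, so some labeling satisfies a fraction at least $\Gamma$. Testing feasibility and then $\Gamma>\gamma$ thus separates the two cases. ∎

These instances can be written as control problems with one nonlinear term per timestep, by holding $q$ in a constant state. The state dimension grows with the instance.

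### B. Exact Exponent

Let $G=\sum_{j=1}^nx_jy_j$ and $W=[-1,1]^{2n}$, so that the McCormick bound is $n$. For a distribution $\nu$ on $[-1,1]$, the rate-distortion function is

$$R_\nu(D)=\inf\{I(X;Y):\ X\sim\nu,\ \mathbb E(X-Y)^2\le D\},$$

where $I$ is mutual information in nats. Let $R(D)=\sup_\nu R_\nu(D)$, taken over finitely supported $\nu$ with rational masses. The function $R$ is convex and finite for $D>0$, and hence continuous there.

**Theorem 2.** *For this $G$ and $W$, and every $D>0$,*

$$\lim_{n\to\infty}\frac1n\ln S(Dn)=R(D).$$

*Let $C(r)=\frac12[(1+r)\ln(1+r)+(1-r)\ln(1-r)]$. Then $R(D)\ge C(\sqrt{1-D})$ for $0<D\le1$, with equality for $1/2\le D\le1$.*

*Proof.* For the upper bound, put $s_j=(x_j-y_j)/2\in[-1,1]$. Since $x_jy_j+s_j^2$ is convex, Lemma 1 reduces the task to covering $[-1,1]^n$ by Euclidean balls of radius $\sqrt{Dn}$.

We use the type covering lemma [18, Lemma 9.1]. For finite source and reproduction alphabets, it covers all sequences with empirical distribution $\nu$, within a given average distortion, by $e^{n(r+o(1))}$ sequences. Here $r$ is the corresponding rate-distortion value, and the $o(1)$ is uniform in $\nu$.

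Fix $0<D'<D$ and a grid in $[-1,1]$ with rounding error $\eta$, where $\sqrt{D'}+2\eta\le\sqrt D$. Rounding $Y$ to the grid does not increase $I(X;Y)$, and adds at most $\eta$ to the root mean square error. Rounding $s$ adds another $\eta$. There are polynomially many empirical distributions on the grid, so $e^{n(R(D')+o(1))}$ balls suffice. Now let $D'\to D$.

For the lower bound, take $W'=\{y=-x\}\cap W$, on which $G=-|x|^2$. Fix $\nu$ and $D''>D$. After setting boundedly many coordinates to zero, we may assume that $\nu$ is an empirical distribution of length $n$. Let $x^*$ be uniform on the $e^{n(H(\nu)-o(1))}$ sequences with this empirical distribution, where $H$ denotes entropy.

Let $E$ be the set of those sequences within squared distance $D''n$ of a point $\zeta$, and suppose it is nonempty. Let $X$ be uniform on $E$, and let $J$ be an independent uniform index. Then $X_J\sim\nu$ and $\mathbb E(X_J-\zeta_J)^2\le D''$, so

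$$\ln|E|\le nH(X_J\mid J)\le nH(X_J\mid\zeta_J)\le n\big(H(\nu)-R_\nu(D'')\big).$$

Lemma 2 gives the exponent $R_\nu(D'')$. Take the supremum over $\nu$ and let $D''\to D$.

It remains to evaluate $R$. For $X$ uniform on $\{\pm1\}$, put $Z=\mathbb E[X\mid Y]$. Distortion at most $D$ implies $\mathbb EZ^2\ge1-D$. Since $C$ is convex and increasing in $r^2$,

$$I(X;Y)=\mathbb E\,C(Z)\ge C(\sqrt{1-D}).$$

Conversely, take any $\nu$, and let $r^2=1-D\le1/2$ and $a=\mathbb E|X|$. Flip the sign of $X$ with probability $(1-r)/2$, and let $Y$ be $ra$ times the resulting sign. Then $I(X;Y)\le C(r)$, the capacity of this binary channel. Moreover,

$$\mathbb E(X-Y)^2=\mathbb EX^2-r^2a^2\le a-r^2a^2\le1-r^2=D.\qquad∎$$

Halving the McCormick bound thus takes about $1.32^n$ solves. A split horizon does so by solving half of the terms exactly, which takes at least $2^{n/2-o(n)}\approx1.41^n$ solves, since $C(1)=\ln2$. Splitting one factor of every term into two cells gives $2^n$ pieces.

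The optimal pieces in Lemma 1 add a separate quadratic to each term. They therefore preserve the stagewise structure needed by DDP.

## IV. General Quadratic Costs

### A. Algorithm and Main Result

We now allow shared variables, arbitrary weights, and dynamics. Let

$$W=\{z\in\mathbb R^d:\ |a_j^\top z|\le1,\ j=1,\dots,m\}, \tag{2}$$

where the $a_j$ span $\mathbb R^d$. This describes any linear system whose state and input bounds are centered on a trajectory.

For positive weights $w_j$ summing to one, put $M_w=\sum_jw_ja_ja_j^\top$. Then $W$ lies in the ellipsoid $|z|_{M_w}\le1$. Let $\lambda_i(w)$ be the eigenvalues of $-M_w^{-1/2}QM_w^{-1/2}$, and define

$$\Phi_w(\theta)=\frac12\sum_i\ln^+\frac{\lambda_i(w)}{\theta},\qquad \Phi(\theta)=\inf_w\Phi_w(\theta). \tag{3}$$

The minimization over $w$ is convex. Indeed, by eigenvalue interlacing, $2\Phi_w(\theta)$ is the maximum of zero and of $\ln\det(-V^\top QV/\theta)-\ln\det(V^\top M_wV)$ over matrices $V$ with $-V^\top QV\succ0$.

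**Algorithm 1** (accuracy $\epsilon$, weights $w$).

1. Choose coordinates $\xi$ in which $M_w$ is the identity and $Q=-\mathrm{diag}(\lambda_i)$. Set $P=\mathrm{diag}(\max(\lambda_i,0))$.
2. Select the $k$ indices with $\lambda_i>\epsilon/2$. In the variables $\sqrt{\lambda_i}\,\xi_i$ for these indices, the ball $|\xi|\le1$ projects onto an ellipsoid $E$.
3. List the cubes of a grid of side $\sqrt{2\epsilon/k}$ that meet $E$. Each center defines a point $\zeta$, with all unselected coordinates zero. If $k=0$, use only $\zeta=0$.
4. For each $\zeta$, minimize $G(z)+|z-\zeta|_P^2+F(z)$ over $W$. Return the point with the smallest optimal value.

Steps 2–4 grid the negative eigenspace, as in [9], and the resulting count is the usual covering number of an ellipsoid [21]. The main content of the next theorem is that, once the weights are chosen by (3), no other method does substantially better.

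**Theorem 3.** *Let $W$ be as in (2), let $Q$ be any symmetric matrix, and let $\epsilon>0$.*

*(a) For suitable weights, Algorithm 1 returns an $\epsilon$-optimal point using at most $e^{\Phi(\epsilon/80)}$ solves.*

*(b) $S(\epsilon)+1\ge\frac14e^{\Phi(65\epsilon\ln(4m))}$.*

*(c) If $W$ is the unit box in $z=(x,y)$ and $z^\top Qz=x^\top Ay$ for any matrix $A$, then $S(\epsilon)+1\ge\frac1{32}e^{\Phi(2^{15}\epsilon)}$.*

*Proof of (a).* The unselected coordinates contribute at most $\epsilon/2$ to $|z-\zeta|_P^2$. Each cube has half-diagonal $\sqrt{\epsilon/2}$, so the selected coordinates contribute at most $\epsilon/2$ for a suitable center. Lemma 1 therefore applies.

All semiaxes of $E$ exceed $\sqrt{\epsilon/2}$, so the listed cubes lie in $3E$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes, the number of cubes is at most

$$\prod_{\lambda_i>\epsilon/2}\sqrt{9\pi e\,\lambda_i/\epsilon}\le e^{\Phi_w(\epsilon/80)}.$$

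Since this number is an integer, weights close enough to the infimum give the claim. ∎

### B. Lower Bound for Arbitrary Quadratic Costs

We first choose weights for which the concave directions are spread evenly over the constraints. The argument is modeled on Lewis's change of density [15].

Fix $\theta>0$. Let $c(\lambda)$ equal $0$ for $\lambda\le\theta/2$, equal $1$ for $\lambda\ge\theta$, and be linear in between.

**Lemma 3.** *There are weights $w$ with the following property. In the coordinates of step 1, with $c_i=c(\lambda_i)$ and $k=\sum_ic_i$,*

$$\sum_ic_i\,a_{ji}^2\le2k\quad\text{for all }j. \tag{4}$$

*Proof.* Let $\psi$ be the continuously differentiable function that vanishes for $\lambda\le\theta/2$ and satisfies $\lambda\psi'(\lambda)=c(\lambda)$. Minimize $\Psi(w)=\sum_i\psi(\lambda_i(w))$ over $w_j=\frac12(w'_j+1/m)$, where $w'$ ranges over the closed simplex.

Use the coordinates of step 1 at the minimizer, and put $\Lambda=\mathrm{diag}(\lambda_i)$. The derivative of $-M_w^{-1/2}QM_w^{-1/2}$ with respect to $w_j$ is $-\frac12(a_ja_j^\top\Lambda+\Lambda a_ja_j^\top)$. Hence $\partial\Psi/\partial w_j=-t_j$, where $t_j=\sum_ic_ia_{ji}^2$.

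By optimality, $w'$ is supported on the indices with largest $t_j$. Since $\sum_jw_ja_{ji}^2=1$ for each $i$,

$$\max_jt_j=\sum_jw'_jt_j\le2\sum_jw_jt_j=2k.\qquad∎$$

We use these weights for the rest of the section. If no $\lambda_i$ exceeds $\theta$, then $\Phi(\theta)=0$ and there is nothing to prove. We may thus assume $k\ge1$.

Let $\mathcal I=\{i:\lambda_i>\theta/2\}$. From now on, $P$ is diagonal with entries $\lambda_i$ on $\mathcal I$ and zero elsewhere. For a parameter $L>0$, let $\xi$ have independent centered Gaussian entries with variances $c_i/(2kL)$. By (4), each $a_j^\top\xi$ has variance at most $1/L$.

**Lemma 4.** *With $\Delta=\theta/(32L)$, every $\zeta$ satisfies*

$$\Pr\big(|\xi-\zeta|_P^2<\Delta\big)\le e^{-\Phi(\theta)-k/2}. \tag{5}$$

*Proof.* A Gaussian variable $X$ with variance $\sigma^2$ and any mean satisfies $\mathbb Ee^{-sX^2}\le(1+2s\sigma^2)^{-1/2}$ for $s\ge0$. Apply Markov's inequality to $\exp(-16kL|\xi-\zeta|_P^2/\theta)$. The probability in (5) is then at most

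$$e^{k/2}\prod_{i\in\mathcal I}(1+16c_i\lambda_i/\theta)^{-1/2}.$$

For $i\in\mathcal I$ we have $\ln(1+16c_i\lambda_i/\theta)\ge\ln^+(\lambda_i/\theta)+2c_i$. If $\lambda_i\ge\theta$, this follows from $\ln16>2$. Otherwise it follows from $\ln(1+8c_i)\ge c_i\ln9$. Summing over $i$ proves (5). ∎

*Proof of Theorem 3(b).* Take $\theta=65\epsilon\ln(4m)$ and $L=2\ln(4m)$, so that $\Delta>\epsilon$. As in the rounding argument of [13],

$$\Pr(\xi\notin W)\le2me^{-L/2}=1/2.$$

Let $W'$ be the part of $W$ in which all coordinates outside $\mathcal I$ vanish. On $W'$, the function $G+|z|_P^2$ is affine. Apply Lemma 2 to $\xi$ conditioned on lying in $W$, with $\omega=0$ and $\beta=2e^{-\Phi(\theta)}$. ∎

### C. Removing the Logarithm for Bilinear Costs

For constant $L$, the Gaussian vector may leave the box with high probability. Truncating it, as in a standard proof of Grothendieck's inequality [14], causes a small error in the mean square. This alone does not suffice, because the error can be multiplied by eigenvalues far larger than $\theta$. We show that it can be removed exactly from those directions, at a cost in probability that the factor $e^{-k/2}$ in (5) absorbs.

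*Proof of Theorem 3(c).* Take $\theta=2^{15}\epsilon$, $L=64$, and $r^2=1/(1024L)$. Here $M_w=\mathrm{diag}(w)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding weighted inner product and norm.

Let $(u_i,v_i)$, $i\in\mathcal I$, be the orthonormal eigenvectors, split into their $x$ and $y$ parts. Then $(u_i,-v_i)$ is an eigenvector for $-\lambda_i$. It follows that the $u_i$ are mutually orthogonal with $\|u_i\|^2=1/2$, and likewise the $v_i$.

Let $\mathcal I_1=\{i:\lambda_i\ge\theta\}$, so that $|\mathcal I_1|\le k$. The eigenvectors with $|\lambda|\ge\theta$ span the same space as the vectors $(u_i,0)$ and $(0,v_i)$ for $i\in\mathcal I_1$.

For $\xi\in\mathbb R^{\mathcal I}$, write $x(\xi)=\sum_i\xi_iu_i$ and $y(\xi)=\sum_i\xi_iv_i$. Let $\mathcal C_x$ be the set of $\xi$ for which some $\hat x$ in the unit box satisfies

$$\|\hat x-x(\xi)\|\le r,\qquad\langle\hat x-x(\xi),u_i\rangle=0\quad(i\in\mathcal I_1). \tag{6}$$

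Define $\mathcal C_y$ in the same way. Both sets are closed, convex, and symmetric.

*Step 1: $\Pr(\xi\in\mathcal C_x)\ge\frac14e^{-k/8}$.* Put $X=x(\xi)$ and $\hat x=\tanh X$ entrywise. Each $X_j$ has variance at most $1/L$, and $|\tanh t-t|\le|t|^3/3$. Therefore

$$\mathbb E\|\hat x-X\|^2\le2/L^3. \tag{7}$$

Define $\xi'_i=2\langle\hat x,u_i\rangle$ for $i\in\mathcal I_1$, and $\xi_i'=\xi_i$ otherwise. Then $\hat x-x(\xi')$ is the component of $\hat x-X$ orthogonal to all $u_i$ with $i\in\mathcal I_1$. By (7) and Markov's inequality,

$$\Pr(\xi'\in\mathcal C_x)\ge1-\frac{2}{L^3r^2}=\frac12.$$

We next compare the laws of $\xi'$ and $\xi$. Let $b_j=(u_{ij})_{i\in\mathcal I_1}$, so that $\sum_j2w_jb_jb_j^\top$ is the identity. With the other coordinates fixed, the map $\xi\mapsto\xi'$ has Jacobian

$$J=\sum_j2w_j\tanh'(X_j)\,b_jb_j^\top\succ0$$

on $\mathcal I_1$. It is therefore injective.

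Each eigenvalue of $J$ is a convex combination of the numbers $\tanh'(X_j)$. Concavity of the logarithm gives the following form of Ball's determinant inequality [20]:

$$\ln\det J\ge\sum_j2w_j|b_j|^2\ln\tanh'(X_j)\ge-\sum_j2w_j|b_j|^2X_j^2.$$

Since $\sum_j2w_j|b_j|^2=|\mathcal I_1|$, we obtain $\mathbb E\ln\det J\ge-k/L$.

Also, $\mathbb E|\xi'-\xi|^2\le4/L^3$ by (7), and $\mathbb E|\xi_{\mathcal I_1}|^2\le1/(2L)$. By a change of variables and the Cauchy–Schwarz inequality, the relative entropy of $\xi'$ with respect to $\xi$ is

$$kL\,\mathbb E\big(|\xi'_{\mathcal I_1}|^2-|\xi_{\mathcal I_1}|^2\big)-\mathbb E\ln\det J\le kL\Big(\frac{2\sqrt2}{L^2}+\frac4{L^3}\Big)+\frac kL\le\frac k{16}.$$

By the data processing inequality, it is at least $\frac12\ln(1/\Pr(\xi\in\mathcal C_x))-\ln2$. This proves Step 1. The same bound holds for $\mathcal C_y$.

*Step 2: a hidden point in the box.* The Gaussian correlation inequality [19] states that a centered Gaussian measure of the intersection of two closed symmetric convex sets is at least the product of their measures. Hence

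$$\Pr(\xi\in\mathcal C_x\cap\mathcal C_y)\ge e^{-k/4}/16. \tag{8}$$

Condition on this event, and let $z^*=(\hat x,\hat y)$ consist of the nearest points that satisfy (6) and its analogue for $y$. Then $z^*\in W$, and $z^*=(x(\xi),y(\xi))+e$ with $\|e\|^2\le2r^2$. The vector $e$ has no component along eigenvectors with $|\lambda|\ge\theta$. Consequently,

$$|e|_P^2\le2\theta r^2=\Delta/16.$$

If $|z^*-\zeta|_P^2<\Delta/4$, the triangle inequality gives $|\xi-\zeta|_P^2<\Delta$. By (5) and (8), this has conditional probability at most $\beta=16e^{-\Phi(\theta)}$.

*Step 3: application of Lemma 2.* Let $W'$ consist of the points of $W$ that have no component along eigenvectors with $\lambda\le-\theta$, and whose component outside $\mathcal I$ has squared norm at most $2r^2$. This set is closed and convex, and contains $z^*$.

On $W'$, the function $G+|z|_P^2$ differs from an affine function by at most $\omega=2\theta r^2=\Delta/16$. Since $\epsilon=\Delta/16$, we have $\Delta/4>\epsilon+2\omega$. Lemma 2, with $\Delta/4$ in place of $\Delta$, completes the proof. ∎

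The bounds need not be exactly centered. Suppose that some feasible trajectory keeps each bounded quantity at least a fraction $\eta$ of its range away from both limits. After centering at this trajectory, $\eta W_0\subseteq W\subseteq W_0$ for a set $W_0$ of the form (2). With $\Phi$ computed from $W_0$, part (a) is unchanged, and (b) holds with $\epsilon/\eta^2$ in the argument of $\Phi$.

## V. Hydro Reservoir System

### A. Model and Number of Subproblems

Consider the model of [1] for $N$ identical reservoirs in series above a basin. Levels $\ell^i_t$, turbine flows $V^i_t$, and pump flows $U^i_t$ are scaled to $[0,1]$. With filling time $\tau$ and initial levels $1/2$, the dynamics are

$$\ell^i_{t+1}=\ell^i_t+\frac1\tau\big(V^{i-1}_t-U^{i-1}_t-V^i_t+U^i_t\big),$$

where $U^0=V^0=0$. Let $W$ be the set of feasible trajectories. With efficiency $\mu$ and basin level $\ell^{N+1}=0$, the bilinear part of the cost is proportional to

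$$G=\sum_{t=0}^{T-1}\sum_{i=1}^Np_t\big(U^i_t/\mu-\mu V^i_t\big)\big(\ell^i_t-\ell^{i+1}_t\big).$$

For positive prices, the McCormick bound of [1] over the full horizon, using the absolute level limits, is

$$B=\tfrac14(2N-1)(\mu+1/\mu)\sum_tp_t.$$

**Theorem 4.** *Let $0<\mu<1$ and $0<\underline p\le p_t\le\bar p$. There are constants $c_0,D_0>0$, depending only on $\mu$ and $\bar p/\underline p$, such that for $T\ge\tau$ and $8/\tau\le D\le D_0$,*

$$c_0\,\frac{NT}{\tau D}\le\ln S(DB)\le16\ln3\,\frac{NT}{\tau D}.$$

*Proof.* For the upper bound, place checkpoints every $h=\lfloor D\tau/8\rfloor\ge D\tau/16$ steps. At each checkpoint, record which cell of width $D/2$ contains each level.

A level moves by at most $2h/\tau\le D/4$ between checkpoints, so there are at most $3^{NT/h}$ possible records. Each record confines every level, at every time, to an interval of width $D$. The McCormick relaxations on these intervals form a $DB$-relaxation, and Lemma 1 applies.

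For the lower bound, put $\kappa=(1-\mu^2)/8$ and $h=\lceil64(\bar p/\underline p)D\tau/\kappa^2\rceil$. For small $D_0$ we have $h\le\tau/2$. Divide the horizon into blocks of length $2h$. For each complete block and each odd link $i$, introduce $s\in[-1,1]$ and set

$$V^i_t=\tfrac12-\tfrac s4,\qquad U^i_t=V^i_t+\kappa s\chi_t,$$

where $\chi_t$ is $1$ on the first half of the block and $-1$ on the second. All other flows are zero. This defines a set $W'$ with $n\ge NT/(8h)$ parameters.

Odd links share no reservoir. On each of them, the levels move by $\pm\kappa s\phi_t/\tau$, where $\phi_t\ge0$ is a tent of height $h$ with $\sum_t\phi_t=h^2$. Hence $W'\subseteq W$.

The coefficient of $s$ in $U^i_t/\mu-\mu V^i_t$ is $(\chi_t-2)\kappa/\mu\le-\kappa/\mu$. On $W'$ we therefore have

$$G=\text{affine}-\sum_{j=1}^nq_js_j^2,\qquad q_j\ge q:=\frac{\underline p\,\kappa^2h^2}{\mu\tau}.$$

Let $s^*$ be uniform on $\{\pm1\}^n$. If $\sum_jq_j(s_j^*-\zeta_j)^2<qn/4$, then $s^*$ differs from the sign vector of $\zeta$ in fewer than $n/4$ places. By Hoeffding's inequality, this has probability at most $e^{-n/8}$.

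Since $B\le\bar pNT/\mu$, the choice of $h$ gives $qn/4\ge2DB$. Lemma 2 yields $S(DB)+1\ge\frac12e^{n/8}$. Decreasing $D_0$ makes $n$ large enough that $\ln S(DB)\ge n/16$, which proves the claim. ∎

The least number of binary variables in a relaxation of $G$ on $W$ with error $DB$ is thus also of order $NT/(\tau D)$. It depends on the horizon only through $T/\tau$, and does not grow when the timestep is refined. The lower bound uses simultaneous pumping and generation, which the model of [1] permits.

### B. Comparison to Multi-cell Approximation

The test system in [1] has two reservoirs and $T=480$ hours. Its multi-cell relaxation halves every flow and level range. This reduces the McCormick bound to one quarter, using 2880 binary variables.

The emptying times reported in [1] imply that the two levels move by less than $1/155$ and $1/100$ of their ranges per hour. Use three binary variables to locate a level in one of eight cells at a checkpoint. The level then stays within an interval of one quarter of its range for 9 hours on either side in the upper reservoir, and for 6 hours in the lower one.

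Thus 26 and 37 checkpoints, respectively, cover the horizon. The same error guarantee is obtained with $3(26+37)=189$ binary variables. This compares guarantees only, and we have not measured solution times.

## VI. Conclusion

We have determined the trade-off between guaranteed error and the number of convex solves. Its exponent is exact for separate bilinear terms of equal weight. It is known up to universal constants for all bilinear costs on a box, and up to a logarithm in the accuracy for all quadratic costs with symmetric linear bounds. In each case, a list of convex problems fixed in advance attains the bound.

The constants in Theorem 3 have not been optimized, and adaptive methods may be much faster on typical instances. Two questions remain open. One is whether the exponent of Theorem 2 also holds when the linear constraints are given explicitly. The other is how the trade-off changes in the receding horizon setting of [1], where only the first decisions of each solution are applied.
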